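\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An Elementary Proof of the Coding Theorem for Quantum
Wiretap Channels Assisted by Noisy Correlation}
\author{Claude}
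\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the lower bound of Cai and Winter
[arXiv:2402.13194] on the private capacity of a finite-dimensional quantum
wiretap channel whose three users share copies of an arbitrary
finite-dimensional state. The original proof invokes the
Holevo-Schumacher-Westmoreland theorem and the matrix covering lemma.
We replace the former by a dimension count, and the latter by a dimension
count and a variance. No measurement disturbance has to be estimated, and
the only limit theorem used is the classical weak law of large numbers.
The code has a projective decoder, and it is reliable and secret for every
message, without expurgation.
\end{abstract}

\section{Introduction}
Wyner's wiretap channel \cite{Wyner} asks for a code that the receiver can
read and the eavesdropper cannot. Its quantum version was solved in
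\cite{Devetak,CWY}. Cai and Winter \cite{CW} gave the three users a shared
state as a further resource, and showed by Gel'fand-Pinsker coding
\cite{GP} that the rate
\[
  I(U:BB')-\max\bigl(I(U:EE'),\,I(U:A'')\bigr)
\]
is achievable for every signal ensemble whose average marginal on $A''$
equals the sender's share of the resource (Theorem~\ref{thm:main} below).
Our purpose is to prove this from first principles.

The proof in \cite{CW} rests on Devetak's code \cite{Devetak}, and through
it on the Holevo-Schumacher-Westmoreland (HSW) theorem \cite{Holevo,SW}
and the matrix tail bounds of Ahlswede and Winter \cite{AW}. The rate is
also a special case of the one of Anshu, Hayashi and Warsi
\cite[Thm.~1]{AHW}, who use pinching, R\'enyi divergences and the
Hayashi-Nagaoka inequality. A more economical proof can be assembled today
from Cheng's analysis of the pretty good measurement \cite{Cheng} and a
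one-shot covering bound \cite{CG,SGC,Wilde}; Wilde \cite{Wilde} treats the
unassisted wiretap channel in this way. That route still needs a trace
inequality for the decoder, a covering theorem, and the asymptotics of the
quantum divergences in which the two bounds are expressed.

Two observations make these tools unnecessary here.
\begin{itemize}
\item If the decoding operators are the increments $\Pi_m-\Pi_{m-1}$ of an
increasing chain of projectors, the probability of correct decoding is a
difference of two traces. We make the first large by construction, and the
second is small because $\Pi_{m-1}$ has small rank.
\item The positive part of $X-Y$, for $X,Y\geq0$, has rank at most that of
$X$. So the test that best distinguishes a sample average from the typical
part of its mean has small rank, and a variance bounds its advantage.
\end{itemize}
As a result, every state is truncated only in its own eigenbasis, and no
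product of non-commuting typical projectors is ever formed.

Much of the construction is inherited. The reformulation in
Remark~\ref{rem:swap}, and the idea of treating the marginal constraint as
a second eavesdropper, are those of \cite{CW}; see also \cite{AHW}.
Lemma~\ref{lem:modulation} is a standard substitute for their use of
Uhlmann's theorem. Adding messages one at a time goes back to Feinstein
\cite{Feinstein} and, for quantum channels, to Winter \cite{Winter}. Our
decoding projectors are those of \cite[Rem.~11]{Winter}, with a bin of
words in place of a single word, and Eq.~\eqref{eq:shadow} is the shadow
bound of that paper. Winter analyses the decoder by the gentle measurement
lemma. Farkas \cite{Farkas} uses a related Gram-Schmidt decoder, which he
analyses vector by vector after projecting onto the average typical
subspace. Bounding a trace norm by a rank and a second moment is familiar
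from privacy amplification \cite{RK} and decoupling \cite{HHWY}. Our
contribution is the shorter analysis that the two observations allow.

Section~\ref{sec:scenario} defines the problem and
Section~\ref{sec:prelim} proves two short lemmas. The theorem and its
proof are in Section~\ref{sec:main}, and Section~\ref{sec:discussion}
compares the argument with the earlier ones.

\section{Communication scenario}
\label{sec:scenario}
We use the model of \cite{CW}. Hilbert spaces have finite dimension,
alphabets are finite, and logarithms are binary. We write $\cS(A)$ for the
states on $A$, $A^n$ for $A^{\ox n}$, and $\phi$ for $\proj{\phi}$.
Superscripts on states indicate marginals. Channels are completely
positive trace preserving (cptp) maps.

\begin{definition}
An \emph{assisted wiretap channel} $(\cN,\zeta)$ is given by a channel
$\cN:A\to BE$ and a state $\zeta\in\cS(A'B'E')$. The sender Alice holds
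$A$ and $A'$, the receiver Bob holds $B$ and $B'$, and the eavesdropper
Eve holds $E$ and $E'$.
\end{definition}

\begin{definition}
Consider channels $\cE_m:{A'}^n\to A^n$ (\emph{modulations}) and operators
$D_m\geq0$ on $(BB')^n$, $m=1,\dots,M$, with $\sum_mD_m\leq\1$. Message
$m$ produces the state
\[
  \theta_m=\bigl((\cN^{\ox n}\circ\cE_m)\ox\id\bigr)\zeta^{\ox n}.
\]
These data form an \emph{$(n,\lambda,\mu)$-wiretap code} if, for some
state $\sigma$ on $(EE')^n$, the inequalities
\begin{align}
  \Tr\theta_m^{(BB')^n}D_m&\geq1-\lambda, \label{eq:reliable}\\
  \bigl\|\theta_m^{(EE')^n}-\sigma\bigr\|_1&\leq\mu \label{eq:secret}
\end{align}
hold on average over a uniformly distributed $m$.
\end{definition}

With $M(n,\lambda,\mu)$ the largest size of such a code, the
\emph{assisted private capacity} is
\[
  P(\cN,\zeta)=\inf_{\lambda,\mu>0}\liminf_{n\to\infty}
  \frac1n\log M(n,\lambda,\mu).
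\]

\section{Preliminaries}
\label{sec:prelim}
The trace norm and the Hilbert-Schmidt norm are denoted $\|\cdot\|_1$ and
$\|\cdot\|_2$. For states $\omega$ and $\tau$, the distance
$\frac12\|\omega-\tau\|_1$ is the maximum of $\Tr D(\omega-\tau)$ over
$0\leq D\leq\1$, and it does not increase under channels.

Let $\{q(u),W_u\}_{u\in\cU}$ be an ensemble of states on a system $Y$.
With $S$ the von Neumann entropy, put
\[
  s=S\Bigl(\sum_uq(u)W_u\Bigr),\qquad h=\sum_uq(u)S(W_u),
\]
so that $I(U:Y)=s-h$. A \emph{random word} is a sequence
$x=u_1\dots u_n$ with distribution $q^{\ox n}$. We write
\[
  W_x=W_{u_1}\ox\dots\ox W_{u_n},\qquad \omega=\EE W_x .
\]
Thus $\omega$ is the $n$-th tensor power of the average state.

Fix $\delta,\epsilon>0$. The \emph{typical part} $\widehat W_x$ is
obtained from $W_x$ by setting to zero all eigenvalues outside
$[2^{-n(h+\delta)},2^{-n(h-\delta)}]$. Define $\widehat\omega$ from
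$\omega$ in the same way, with $s$ in place of $h$. Then
$0\leq\widehat W_x\leq W_x$, $0\leq\widehat\omega\leq\omega$, and
\begin{align}
  \rk\widehat W_x&\leq2^{n(h+\delta)}, &
  \widehat W_x&\leq2^{-n(h-\delta)}\1, \label{eq:typW}\\
  \rk\widehat\omega&\leq2^{n(s+\delta)}, &
  \widehat\omega&\leq2^{-n(s-\delta)}\1. \label{eq:typomega}
\end{align}
As usual \cite{Holevo,SW}, for all large $n$,
\begin{equation}
  \EE\Tr\widehat W_x\geq1-\epsilon,\qquad
  \Tr\widehat\omega\geq1-\epsilon. \label{eq:lln}
\end{equation}
Indeed, let $w(j|u)$ be the eigenvalues of $W_u$, and draw independent
pairs $(u_i,j_i)$ from the distribution $q(u)w(j|u)$. Then
$\EE\Tr\widehat W_x$ is the probability that
$-\frac1n\sum_i\log w(j_i|u_i)$ lies within $\delta$ of its mean $h$, and
this tends to $1$ by the weak law of large numbers. The claim for
$\widehat\omega$ is the case of an ensemble with one member.

\begin{lemma}[Sampling]
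\label{lem:sampling}
Let $\tau=\frac1L\sum_{\ell=1}^LW_{x_\ell}$, where $x_1,\dots,x_L$ are
independent random words and $L\geq2^{n(s-h+3\delta)}$. Then for all large
$n$,
\[
  \EE\,\tfrac12\|\omega-\tau\|_1\leq3\epsilon .
\]
\end{lemma}

\begin{proof}
Let $T$ project onto the span of the eigenvectors of $\widehat\omega-\tau$
with strictly positive eigenvalue. Every nonzero $v$ in the range of $T$
has $\bra{v}\widehat\omega\ket{v}>0$. Hence $\widehat\omega$ is injective
on this range, and $\rk T\leq\rk\widehat\omega$.

Put $\tau'=\frac1L\sum_\ell\widehat W_{x_\ell}\leq\tau$. By
\eqref{eq:lln}, both $\omega-\widehat\omega$ and $\omega-\EE\tau'$ are
positive semidefinite with trace at most $\epsilon$. Since $T$ maximises
$\Tr D(\widehat\omega-\tau)$ over $0\leq D\leq\1$,
\begin{align*}
  \tfrac12\|\omega-\tau\|_1
  &\leq\epsilon+\Tr T(\widehat\omega-\tau)\\
  &\leq\epsilon+\Tr T(\omega-\tau')\\
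  &\leq2\epsilon+\Tr T(\EE\tau'-\tau')\\
  &\leq2\epsilon+\sqrt{\rk\widehat\omega}\;\|\tau'-\EE\tau'\|_2 ,
\end{align*}
the last step by Cauchy-Schwarz. The $L$ terms of $\tau'$ are independent,
so by \eqref{eq:typW},
\[
  \EE\|\tau'-\EE\tau'\|_2^2\leq\frac1L\,\EE\Tr\widehat W_x^2
  \leq\frac{2^{-n(h-\delta)}}{L}.
\]
With \eqref{eq:typomega}, the expected distance is therefore at most
$2\epsilon+2^{-n\delta/2}$.
\end{proof}

The second lemma says that by acting on one half of a pure state, Alice
can approximately prepare any state that has approximately the right
marginal on the other half.

\begin{lemma}[Modulation]
\label{lem:modulation}
Let $A''\simeq A'$. Let $\phi\in\cS(A'A'')$ be pure and
$\eta\in\cS(AA'')$ arbitrary, with marginals $\alpha$ and $\tau$ on $A''$,
respectively. There is a channel $\cE:A'\to A$ with
\[
  \tfrac12\|(\cE\ox\id)\phi-\eta\|_1\leq\sqrt{\|\alpha-\tau\|_1}.
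\]
\end{lemma}

\begin{proof}
By the Schmidt decomposition, $\ket{\phi}=(\1\ox\sqrt\alpha)\ket{\Gamma}$,
where $\ket{\Gamma}=\sum_i\ket{e_i}\ket{f_i}$ for orthonormal bases of
$A'$ and $A''$. The vector $\ket{\psi}=(\1\ox\sqrt\tau)\ket{\Gamma}$
purifies $\tau$, so an isometry $A'\to FA$ maps it to a purification of
$\eta$. Tracing out $F$ gives a channel with $(\cE\ox\id)\psi=\eta$. The
distance in question is thus at most
\[
  \tfrac12\|\phi-\psi\|_1\leq\bigl\|\ket{\phi}-\ket{\psi}\bigr\|
  =\|\sqrt\alpha-\sqrt\tau\|_2 .
\]
We finish with the Powers-St{\o}rmer argument \cite{PS}. Put
$X=\sqrt\alpha-\sqrt\tau$ and $Y=\sqrt\alpha+\sqrt\tau$, so that
$Y\geq\pm X$ and $\alpha-\tau=\frac12(XY+YX)$. In an eigenbasis of $X$,
with eigenvalues $\xi_i$,
\[
  \|\alpha-\tau\|_1\geq\sum_i|(\alpha-\tau)_{ii}|
  =\sum_i|\xi_i|\,Y_{ii}\geq\|X\|_2^2 . \qedhere
\]
\end{proof}

\section{Main result}
\label{sec:main}
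To state the theorem, we describe the resource state by a channel, as in
\cite{CW}.

\begin{remark}
\label{rem:swap}
Let $\alpha=\zeta^{A'}$, let $A''$ be a copy of $A'$, and fix a pure state
$\phi_0$ on $A'A''$ with both marginals equal to $\alpha$. Fix also a
channel $\cZ:A''\to B'E'$ with $\zeta=(\id\ox\cZ)\phi_0$. One exists by
the case of equal marginals in Lemma~\ref{lem:modulation}, with $A'$ and
$A''$ interchanged. Maps on different tensor factors commute, so a
modulation $\cE_m$ produces the state
\begin{equation}
  \theta_m=(\cN\ox\cZ)^{\ox n}\bigl[(\cE_m\ox\id)\phi_0^{\ox n}\bigr].
  \label{eq:swap}
\end{equation}
In the theorem of \cite{CW}, the copy $A''$ is identified with $A'$.
\end{remark}

\begin{theorem}[Cai and Winter {\cite[Thm.~5]{CW}}]
\label{thm:main}
Let $(\cN,\zeta)$ and $\cZ$ be as above, and let
$\{q(u),\cC(u)\}_{u\in\cU}$ be an ensemble of states on $AA''$ with
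$\sum_uq(u)\Tr_A\cC(u)=\zeta^{A'}$. Put
\begin{align*}
  \beta^{UAA''}&=\sum_uq(u)\proj{u}\ox\cC(u),\\
  \gamma^{UBB'EE'}&=(\id_U\ox\cN\ox\cZ)\beta,\\
  J&=\max\bigl(I(U:EE')_\gamma,\,I(U:A'')_\beta\bigr).
\end{align*}
Then
\[
  P(\cN,\zeta)\geq I(U:BB')_\gamma-J .
\]
\end{theorem}

In the codes we construct, the $D_m$ are mutually orthogonal projectors,
and \eqref{eq:reliable} and \eqref{eq:secret} hold for each $m$
separately.

\begin{proof}
Let $R=I(U:BB')_\gamma-J$. We may assume $R>0$, as there is always a code
with one message. Fix $0<\delta<R/6$ and $\epsilon>0$, and put
\[
  L=\bigl\lceil2^{n(J+3\delta)}\bigr\rceil,\qquad
  M=\bigl\lceil2^{n(R-6\delta)}\bigr\rceil .
\]
The symbols $W_x$, $\omega$, $s$, $h$ of Section~\ref{sec:prelim} will
refer to Bob's ensemble $W_u=\Tr_{EE'}(\cN\ox\cZ)\cC(u)$. In particular
$s-h=R+J$, so $ML\leq4\cdot2^{n(s-h-3\delta)}$. Throughout, $n$ exceeds a
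threshold that does not depend on the message.

\emph{Construction.}
Start from $\Pi_0=0$ and treat the messages $m=1,\dots,M$ in turn. Suppose
that a projector $\Pi_{m-1}$ on $(BB')^n$, of rank at most
$(m-1)L2^{n(h+\delta)}$, has been fixed. Draw independent random words
$x_1,\dots,x_L$ and put
\[
  \eta=\frac1L\sum_{\ell=1}^L\cC(x_\ell),\qquad
  \rho=(\cN\ox\cZ)^{\ox n}\eta,
\]
where $\cC(u_1\dots u_n)=\cC(u_1)\ox\dots\ox\cC(u_n)$. Let $\Pi_m$ project
onto the span of the ranges of
$\Pi_{m-1},\widehat W_{x_1},\dots,\widehat W_{x_L}$, and set
\[
  D_m=\Pi_m-\Pi_{m-1}.
\]
For every draw, $\Pi_m\geq\Pi_{m-1}$, and
$\rk\Pi_m\leq mL2^{n(h+\delta)}$ by \eqref{eq:typW}. So the construction
can continue, and the $D_m$ are projectors with sum $\Pi_M\leq\1$. It
remains to select a good draw at step $m$.

\emph{Decoding.}
Bob's state $\rho^{(BB')^n}=\frac1L\sum_\ell W_{x_\ell}$ has mean
$\omega$. The range of $\Pi_m$ contains that of $\widehat W_{x_\ell}$, so
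\[
  \Tr W_{x_\ell}\Pi_m\geq\Tr\widehat W_{x_\ell}\Pi_m
  =\Tr\widehat W_{x_\ell}.
\]
The projector $\Pi_{m-1}$ does not depend on the draw, and by
\eqref{eq:typomega} and \eqref{eq:lln},
\begin{equation}
\begin{split}
  \Tr\omega\Pi_{m-1}&\leq\epsilon+2^{-n(s-\delta)}\rk\Pi_{m-1}\\
  &\leq\epsilon+4\cdot2^{-n\delta}\leq2\epsilon .
\end{split}
\label{eq:shadow}
\end{equation}
Subtracting, we obtain
\begin{equation}
  \EE\Tr\rho^{(BB')^n}D_m\geq\EE\Tr\widehat W_x-\Tr\omega\Pi_{m-1}
  \geq1-3\epsilon . \label{eq:decode}
\end{equation}

\emph{Secrecy and marginal.}
Apply Lemma~\ref{lem:sampling} to the ensembles
$\Tr_{BB'}(\cN\ox\cZ)\cC(u)$ and $\Tr_A\cC(u)$. Their averages are
$\gamma^{EE'}$ and $\alpha$, and each has mutual information at most $J$
with $U$. With $\sigma=(\gamma^{EE'})^{\ox n}$, the lemma and
\eqref{eq:decode} show that each of the nonnegative quantities
\begin{gather*}
  1-\Tr\rho^{(BB')^n}D_m,\\
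  \tfrac12\bigl\|\rho^{(EE')^n}-\sigma\bigr\|_1,\qquad
  \tfrac12\bigl\|\eta^{{A''}^n}-\alpha^{\ox n}\bigr\|_1
\end{gather*}
has mean at most $3\epsilon$. Fix a draw for which their sum is at most
$9\epsilon$. This fixes $\Pi_m$ and $D_m$.

\emph{Modulation.}
Let $\cE_m$ be the channel that Lemma~\ref{lem:modulation} provides for
$\phi_0^{\ox n}$ and $\eta$. By \eqref{eq:swap},
$\frac12\|\theta_m-\rho\|_1\leq\sqrt{18\epsilon}$. Hence message $m$
satisfies \eqref{eq:reliable} and \eqref{eq:secret} with
\[
  \lambda=9\epsilon+\sqrt{18\epsilon},\qquad\mu=2\lambda .
\]

After $M$ steps we have an $(n,\lambda,\mu)$-wiretap code of rate at least
$R-6\delta$, for every large $n$. Since $\epsilon$ and $\delta$ can be
arbitrarily small, $P(\cN,\zeta)\geq R$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
We have obtained the bound of \cite{CW} under its original hypotheses and
without quoting any coding or covering theorem. Apart from linear algebra,
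we used the basic properties of the trace distance, the isometric
equivalence of purifications, and the weak law of large numbers.

The saving occurs in two places. Reliability is the subtraction
\eqref{eq:decode}. It takes the place of the HSW theorem in \cite{CW}, of
the gentle measurement lemma in \cite{Winter}, of the Hayashi-Nagaoka
inequality in \cite{AHW}, and of the trace inequality and hypothesis
testing bounds in \cite{Cheng,Wilde}. Secrecy and the marginal constraint
both come from Lemma~\ref{lem:sampling}. Unlike the covering lemma used in
\cite{CW}, it needs no matrix tail bound, and the sampled states are never
projected onto the typical subspace of their mean. Unlike the one-shot
bounds, it leaves no quantum divergence to be evaluated afterwards. The two
arguments use complementary halves of \eqref{eq:typW} and
\eqref{eq:typomega}: decoding needs the rank of $\widehat W_x$ and the norm
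of $\widehat\omega$, while sampling needs the norm of $\widehat W_x$ and
the rank of $\widehat\omega$.

The proof shortens further in special cases. If $\zeta$ is trivial, Alice
prepares $\eta$ directly and Lemma~\ref{lem:modulation} drops out. This
leaves a proof that $I(U:B)-I(U:E)$ is achievable over a quantum wiretap
channel \cite{Devetak,CWY}. If Eve is absent too, one can take $L=1$, and
\eqref{eq:shadow} and \eqref{eq:decode} are the entire error analysis for
the direct part of the HSW theorem, with maximal error probability.

Because we bound the spectra of $W_x$ and $\omega$ separately, the argument
is aimed at the first-order rate, which is what Theorem~\ref{thm:main}
asserts. We do not claim the error exponents or second-order terms that the
finer methods of \cite{AHW,Cheng,CG,SGC,Wilde} provide.

\end{document}
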